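# STEADY AND PULSED BOUNDARY CONTROLS FOR THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Barbu [4] derived necessary conditions for the parabolic obstacle problem controlled through the boundary condition $\alpha_1y+\alpha_2\,\partial y/\partial\nu=u$. He treated the Dirichlet and Neumann cases separately, and in both he required $u$ to stay above the boundary datum of the obstacle $\psi$. In his Dirichlet problem the obstacle, the target and the control integrand are all independent of time. Suppose the source $f$ is too. *Can anything be gained, in the long run, by letting the control vary in time?*

We take the Laplacian as elliptic operator and assume $m:=-f-\Delta\psi>0$. After subtracting $\psi$, the system and the constraint of [4] become

$$\begin{aligned}&y_t-\Delta y+mH(y)=0,\quad y\ge0&&\text{on } Q=\Omega\times\,]0,T[,\\ &By:=\alpha_1y+\alpha_2\,\partial y/\partial\nu=u\ge0&&\text{on }\Sigma=\Gamma\times\,]0,T[,\\ &y(\cdot,0)=y_0&&\text{on }\Omega.\end{aligned}\tag{0.1}$$

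Here $H$ is the indicator function of $]0,\infty[$, $\alpha_i\ge0$ and $\alpha_1+\alpha_2>0$. The cost, with $g$ convex, is

$$J_T(u)=\int_0^T\ell(y,u)\,dt,\qquad \ell(y,u)=\frac12\int_\Omega|y-y_d|^2dx+\int_\Gamma g(u)\,d\sigma.\tag{0.2}$$

In general $J_T$ is not convex, so necessary conditions do not decide the question.

Our positive results concern a ball or a flat plate, with $m$ and $y_d$ depending only on the depth. The target may have any size and sign. The symmetric steady states then form a curve, along which the cost is an explicit function $j(s)$ of one variable.

- Every control, symmetric or not, has long-run average cost at least $j(0)-\int_0^\infty(j')^-ds$. So steady operation is optimal whenever $j$ first decreases and then increases (Theorem 1).
- In the Neumann problem, if $m$ does not decrease with depth and $y_0$ is Lipschitz, steady operation is optimal whatever the shape of $j$. This holds for all controls in the plate, and for radial controls and initial states in the ball (Theorem 2).
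- In every smooth bounded domain and for every boundary operator $B$, there are $m$ and $y_d$ for which periodic pulses beat all steady states. In the ball they come arbitrarily close to the bound of Theorem 1 (Theorem 3).
- Theorem 2 fails for Dirichlet control, even on an interval with $m\equiv1$ (Theorem 4).

Comparing periodic with steady operation is an old theme in reactor engineering [14] and is the basic step of turnpike theory [16]. For semilinear heat equations, Porretta and Zuazua [13] treated small targets and small initial states. Pighin [12] allowed arbitrary initial states, and obtained optimality of steady operation for large targets when the control acts in the whole domain. The global theorem of [15] for the Burgers equation also needs a small target. For obstacle problems, the first order theory has been sharpened in [6]. Global optimality has been obtained in the elliptic case from convexity when $y_d\le\psi$ [11], or from an a posteriori condition on the multipliers [1]. We know of no earlier comparison of steady and unsteady boundary controls for (0.1).

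The method is to apply Kato's inequality [7] to $(y-Y)^+$ for all symmetric steady states $Y$ at once, and to integrate from the centre outwards. Entropies built on a family of steady states were used for conservation laws by Audusse and Perthame [3]. The comparison of convex functionals is in the spirit of symmetrization [2], which has been applied to distributed control of the linear heat equation in a ball [10].

Section 1 fixes the notation and Section 2 contains the basic inequality. Theorem 1 is stated in Section 3 and proved in Section 4. Section 5 treats the Neumann problem, Section 6 derives an integral turnpike estimate, and Section 7 is devoted to pulsed controls.

**1. Basic notations.** $\Omega$ is either a bounded smooth domain of $R^N$ with boundary $\Gamma$, or the *plate* $\mathbb T^{N-1}\times\,]0,1[$, which is an interval if $N=1$. In the plate, $r$ is the last coordinate, $\Gamma=\{r=1\}$, and the condition $\partial_ry=0$ is imposed on $\{r=0\}$.

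We assume throughout that:

- $m\in C^\infty(\overline\Omega)$ and $m>0$;
- $y_d\in L^2(\Omega)$ and $0\le y_0\in L^\infty(\Omega)$;
- $g\in C^1([0,\infty[)$ is convex and bounded from below.

A *control* is a nonnegative $u\in L^2(\Sigma)$, and $V_T=\inf_uJ_T(u)$. A *steady pair* is a bounded, time-independent pair $(Y,U)$ satisfying the first two lines of (0.1). The norm of $L^2(\Omega)$ is $\|\cdot\|$. Constants $C$ never depend on $T$ or on $u$.

Solutions of (0.1) are taken in $L^2(Q)$, in the sense of transposition [9]. They belong locally to $W_q^{2,1}$ for all $q<\infty$. We call the data *smooth* if $y_0\in C_c^\infty(\Omega)$ and $u\in C_c^\infty(\Gamma\times\,]0,\infty[)$. The following facts are standard consequences of the linear theory [8], [9] and the monotonicity of $H$.

(a) The solution exists and is unique. For smooth data it lies in $W_q^{2,1}(Q)$ for all $q<\infty$. It is then the limit of the smooth solutions $y^\varepsilon$ obtained by replacing $H$ with a smooth nondecreasing $\beta_\varepsilon$, equal to $0$ on $]-\infty,0]$ and to $1$ on $[\varepsilon,\infty[$. Moreover $\beta_\varepsilon(y^\varepsilon)\to H(y)$ weak-star in $L^\infty(Q)$.

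(b) For two solutions, $(y-\hat y)^+$ is bounded by the solution of the heat equation with data $(y_0-\hat y_0)^+$ and $(u-\hat u)^+$. In particular $y\in L^2(Q)$ depends continuously on $(y_0,u)\in L^2(\Omega)\times L^2(\Sigma)$.

(c) On $Q$ or a subcylinder, $y$ lies below every $W\ge0$ with $W_t-\Delta W\ge-m$ and larger initial and boundary data. It lies above every $W$ with $W_t-\Delta W\le-m$ and smaller data.

If $J_T(u)<\infty$, we can truncate, cut off and mollify to get smooth data whose costs converge to $J_T(u)$, without increasing $\|y_0\|_\infty$. It therefore suffices to prove lower bounds for smooth data.

**2. Comparison with the radial steady states.** In Sections 2–6, $\Omega$ is either the unit ball, with $r=|x|$ and $\rho(r)=r^{N-1}$, or the plate, with $\rho=1$. A function is *radial* if it depends only on $r$, and **we assume in these sections that $m$ and $y_d$ are radial.** We write $\langle h\rangle(r)$ for the mean of $h$ on the level set of $r$. Thus $\int_\Omega h\,dx=|\Gamma|\int_0^1\rho\langle h\rangle\,dr$.

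Set

$$G(r,a)=\rho(a)\int_a^r\frac{d\tau}{\rho(\tau)}\ \text{ if }a<r,\qquad G(r,a)=0\ \text{ otherwise},\qquad Ih(r)=\int_0^1G(r,a)h(a)\,da.$$

Then $0\le G\le1$ and $BIh=\int_0^1(\alpha_1G(1,a)+\alpha_2\rho(a))h(a)\,da$. So $I$ and $BI$ are positive operators with bounded kernels. Every radial $Z\in W_q^2(\Omega)$ with $q>N$ (and $Z'(0)=0$ in the plate) satisfies

$$Z=Z(0)+I\Delta Z,\qquad BZ=\alpha_1Z(0)+BI\Delta Z.\tag{2.1}$$

The radial steady pairs are $(Y_s,U_s)$, $s\ge0$, where

$$Y_s=I(m\mathbf 1_{\{r>1-s\}})\quad(s\le1),\qquad Y_s=Y_1+s-1\quad(s\ge1),\qquad U_s=BY_s.$$

For $s\le1$ the free boundary lies at depth $s$. For $s>1$ there is no contact. With a dot denoting $d/ds$,

$$\dot Y_s(r)=m(1-s)\,G(r,1-s)\quad(s<1),\qquad \dot Y_s=1\quad(s>1),\qquad\dot U_s=B\dot Y_s.\tag{2.2}$$

These functions are nonnegative and bounded.

Let $y$ be a solution with smooth data. Define the *occupation function*

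$$\Theta(s)=\int_0^T\langle H(y)\rangle(1-s)\,dt\quad(s<1),\qquad\Theta(s)=\int_0^T\langle H(y-s+1)\rangle(0)\,dt\quad(s>1).$$

It has compact support and $0\le\Theta\le T$. Put also

$$E_s=I\big\langle(y(T)-Y_s)^+-(y_0-Y_s)^+\big\rangle.$$

**Proposition 1.** *For all $s\ge0$ and $r\in[0,1]$,*

$$\int_0^T\langle(y-Y_s)^+\rangle(r)\,dt\ge\int_s^\infty\Theta(\xi)\dot Y_\xi(r)\,d\xi+E_s(r),\tag{2.3}$$

$$\int_0^T\langle(u-U_s)^+\rangle\,dt\ge\int_s^\infty\Theta(\xi)\dot U_\xi\,d\xi+BE_s.\tag{2.4}$$

*Both are equalities for $s=0$.*

*Proof.* Let $\eta$ be smooth and convex, with $\eta=0$ on $]-\infty,0]$ and $0\le\eta'\le1$. Put $z=y-Y_s$. Where $z>0$ we have $y>0$, and where $Y_s=0$ we have $z=y$. Hence, almost everywhere,

$$\Delta\eta(z)\ge\partial_t\eta(z)+m\,\eta'(z)\big(H(y)-H(Y_s)\big)=\partial_t\eta(z)+m\,\eta'(y)\mathbf 1_{\{r<1-s\}}.$$

Since $\eta(z)\le\eta'(z)z$, on $\Sigma$ we have

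$$B\eta(z)\le\eta'(z)Bz\le(u-U_s)^+.$$

Apply (2.1) to $Z=\int_0^T\langle\eta(z)\rangle\,dt$, use the positivity of $I$ and $BI$, and let $\eta'\uparrow H$. The value $Z(0)$ tends to

$$\int_0^T\langle(y-(s-1)^+)^+\rangle(0)\,dt=\int_{\max(s,1)}^\infty\Theta(\xi)\,d\xi.$$

The term $\partial_t\eta(z)$ produces $E_s$. By (2.2), the last term produces

$$I\big(m\,\Theta(1-\cdot)\mathbf 1_{\{r<1-s\}}\big)=\int_{\min(s,1)}^1\Theta(\xi)\dot Y_\xi\,d\xi.$$

This gives (2.3) and (2.4). For $s=0$, apply (2.1) directly to $\int_0^T\langle y\rangle\,dt$. ∎

**Remark 1.** For a process of period $T$ the terms $E_s$ vanish. If $\Theta$ is also nonincreasing, then $\Theta/T$ is the tail function of a probability distribution of steady pairs. Proposition 1 says that this random steady pair has the same mean as $(y,u)$, and is less dispersed at every depth and on the boundary. A convex cost can therefore profit from unsteady control only where $\Theta$ increases.

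**3. A lower bound for all controls.** The *steady cost curve* $j(s)=\ell(Y_s,U_s)$ is locally Lipschitz, with

$$j'(s)=\int_\Omega(Y_s-y_d)\dot Y_s\,dx+|\Gamma|\,g'(U_s)\dot U_s.\tag{3.1}$$

In particular $j'(s)\ge|\Omega|s-C$ for $s>1$. Set

$$j^*=\min j,\qquad j_-=j(0)-\int_0^\infty(j')^-\,ds.$$

Then $j_-\le j^*$. Equality holds exactly when $j$ is *unimodal*, that is, nonincreasing on some $[0,s^*]$ and nondecreasing on $[s^*,\infty[$. Here $s^*=0$ is allowed.

**Theorem 1.** *Let $\Omega$ be the ball or the plate, with $m$ and $y_d$ radial. For any boundary operator $B$ and any bounded $y_0\ge0$,*

$$Tj_--C\le V_T\le Tj^*+C\qquad\text{for all }T>0.\tag{3.2}$$

*In particular, if $j$ is unimodal, then $|V_T-Tj^*|\le C$.*

Neither $y_0$ nor the controls need be radial. Starting from a steady pair and keeping its control fixed, we see that for unimodal $j$ the best radial steady pair is also the best of all steady pairs.

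**Example 1.** In the plate take $By=y$, $m=1$, a constant target $y_d=c$, and $g(u)=\lambda u^2/2$ with $\lambda>0$. Then

$$\frac{j'(s)}{|\Gamma|}=\begin{cases}\frac{s^2}2\big(\frac{s^2}4+\lambda s-c\big),&s<1,\\[2pt] \frac16+\frac\lambda2-c+(1+\lambda)(s-1),&s>1.\end{cases}$$

So steady operation is optimal for every $c$ outside the interval $]\frac16+\frac\lambda2,\frac14+\lambda[$. Inside it, $j$ has two local minima, and we obtain only (3.2).

**4. Proof of Theorem 1.** Adding a constant, we may assume $g\ge0$.

**Lemma 1.** *For smooth data,*

$$J_T(u)\ge Tj(0)+\int_0^\infty j'\,\Theta\,ds-C\Big(1+\int_0^1\langle y(T)\rangle\,dr\Big),\tag{4.1}$$

*where $C$ depends on $y_0$ only through a bound for $\|y_0\|_\infty$.*

*Proof.* Let $s_0=1+\|y_0\|_\infty$. The quantities $E_s$ and $BE_s$ are at least $-C$ for all $s$, and are nonnegative for $s\ge s_0$. Moreover

$$|E_0|+|BE_0|\le C\Big(1+\int_0^1\langle y(T)\rangle\,dr\Big).$$

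Fix $r$ and $k>0$, and choose $s$ with $Y_s(r)=k$. With $k_0=\max Y_{s_0}$, inequality (2.3) gives

$$\int_0^T\langle(y-k)^+\rangle(r)\,dt\ge\int_0^\infty\Theta(\xi)\dot Y_\xi(r)\,H(Y_\xi(r)-k)\,d\xi-C\mathbf 1_{\{k\le k_0\}}.$$

We now use the identity

$$\tfrac12(y-y_d)^2=\tfrac12y_d^2-y_dy+\int_0^\infty(y-k)^+dk,$$

treating the linear term by the equality case $s=0$. At each $r$ this yields

$$\int_0^T\big\langle\tfrac12(y-y_d)^2\big\rangle\,dt\ge\frac T2y_d^2+\int_0^\infty\Theta\,(Y_\xi-y_d)\dot Y_\xi\,d\xi-|y_d||E_0|-C.\tag{4.2}$$

In the same way (2.4) gives, for $k>0$,

$$\int_0^T\langle(u-k)^+\rangle\,dt\ge\int_0^\infty\Theta\,\dot U_\xi\,H(U_\xi-k)\,d\xi-C\mathbf 1_{\{k\le U_{s_0}\}}.$$

If $k$ exceeds every $U_s$, which can happen when $\alpha_1=0$, this inequality is trivial. Since $g(u)=g(0)+g'(0)u+\int_0^\infty(u-k)^+dg'(k)$, we get

$$\int_0^T\langle g(u)\rangle\,dt\ge Tg(0)+\int_0^\infty\Theta\,g'(U_\xi)\dot U_\xi\,d\xi-|g'(0)||BE_0|-C.\tag{4.3}$$

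Integrate (4.2) over $\Omega$, add $|\Gamma|$ times (4.3), and use (3.1). ∎

The next lemma removes the terminal state from the estimate.

**Lemma 2.** *Let the data be smooth and let $b\le j(0)$. Suppose that*

$$J_t(u)\ge tb-C_0\Big(1+\int_0^1\langle y(t)\rangle\,dr\Big)\qquad\text{for all }t\le T.$$

*Then $J_T(u)\ge Tb-C$, where $C$ depends only on $C_0$, $\Omega$, $j(0)$ and $\|y_d\|$.*

*Proof.* For $t\ge1$ put $n(t)=\|y(t)\|^2+\int_{t-1}^t\|y\|^2$. We claim that

$$\int_0^1\langle y(t)\rangle\,dr\le C\,n(t)^{1/2}.\tag{4.4}$$

In the plate this is the Cauchy–Schwarz inequality. In the ball, the same inequality handles $r\ge1/2$. For $r\le1/2$ we use the interior sup estimate for nonnegative subsolutions of the heat equation.

Let $K=8j(0)+4\|y_d\|^2$. Let $\tau$ be the last time in $[1,T]$ at which $n\le K$, and put $\tau=0$ if there is none. By (4.4), $J_\tau(u)\ge\tau b-C$.

Integrating $n>K$ over $]\max(\tau,1),T[$ gives, in both cases,

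$$2\int_\tau^T\|y\|^2dt\ge K(T-\tau-1).$$

Since $\ell\ge\frac14\|y\|^2-\frac12\|y_d\|^2$, it follows that

$$\int_\tau^T\ell\,dt\ge j(0)(T-\tau)-K/8\ge b(T-\tau)-K/8.$$

Adding the two estimates proves the lemma. ∎

Since $0\le\Theta\le T$, we have $Tj(0)+\int j'\Theta\,ds\ge Tj_-$, and the same holds on every shorter horizon. Lemmas 1 and 2 now give the lower bound in (3.2) for smooth data, hence for all data. The upper bound follows from the next lemma.

**Lemma 3.** *For each $s$ there is a radial control, independent of $T$, with $J_T(u)\le Tj(s)+C$.*

*Proof.* If $\alpha_1>0$, take $u\equiv U_s$. By (b), $|y-Y_s|\le Ce^{-\mu t}$ for some $\mu>0$.

If $\alpha_1=0$, first take $u=0$. By (c), $y\le(\|y_0\|_\infty-t\min m)^+$, so the state vanishes after a fixed time. From then on let $y$ solve the problem with the Robin condition $y+By=Y_s+U_s$. Applying (b) to this problem gives $0\le Y_s-y\le Ce^{-\mu t}$. Hence $u=By=U_s+(Y_s-y)|_\Gamma$ is a nonnegative radial control, and it tends to $U_s$ exponentially.

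In both cases $|\ell(y,u)-j(s)|\le Ce^{-\mu t}$. ∎

**5. The Neumann problem.** When $\alpha_1=0$, the constraint $u\ge0$ fixes the sign of $\partial_ry$ on $\Gamma$. This makes unimodality unnecessary.

**Theorem 2.** *Let $\alpha_1=0$. Let $m$ and $y_d$ be radial with $m'(r)\le0$, and let $y_0$ be Lipschitz. Assume that either*

(i) *$\Omega$ is the plate, or*

(ii) *$\Omega$ is the ball, $y_0$ is radial, and only radial controls $u=u(t)$ are admitted.*

*Then $|V_T-Tj^*|\le C$ for all $T>0$.*

*Proof.* The upper bound is Lemma 3. For the lower bound we take smooth data, radial in case (ii). Since $y_0$ is Lipschitz, its approximations can be chosen with $\int_0^1\langle|\partial_ry_0|\rangle\,dr$ bounded. We first show that

$$\Theta(s_2)\le\Theta(s_1)+C\qquad\text{for a.e. }0<s_1<s_2.\tag{5.1}$$

Let $z=\partial_ry^\varepsilon$ and $\beta=\beta_\varepsilon(y^\varepsilon)$. Then $z=0$ at $r=0$ and $z\ge0$ at $r=1$, and

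$$z_t=\partial_r\Big(z_r+\frac{\rho'}{\rho}z\Big)+\Delta'z-m'\beta-m\beta_\varepsilon'(y^\varepsilon)z.$$

Here $\Delta'$ is the Laplacian of the torus, and this term is absent in case (ii). Multiply by $-\mathbf 1_{\{z<0\}}$, take means, and integrate with respect to $dr$.

The first three terms on the right give nonpositive contributions.

- On a segment in the direction $r$, let $]a,b[$ be a component of $\{z<0\}$. Then $z(a)=z(b)=0$ and $z_r(a)\le0\le z_r(b)$. The integral of the first term over $]a,b[$ is $z_r(b)-z_r(a)\ge0$, or $z_r(b)-Nz_r(0)\ge0$ if $a=0$ in the ball.
- Kato's inequality on the torus gives $\langle\mathbf 1_{\{z<0\}}\Delta'z\rangle\ge0$.
- We have $-m'\beta\ge0$.

Since $\beta_\varepsilon'(y^\varepsilon)z^-=(\partial_r\beta)^-$, we obtain

$$\frac d{dt}\int_0^1\langle z^-\rangle\,dr+\int_0^1m\,\langle(\partial_r\beta)^-\rangle\,dr\le0.$$

Thus the total decrease of $r\mapsto\int_0^T\langle\beta\rangle(r)\,dt$ is bounded independently of $T$, $u$ and $\varepsilon$. Passing to the weak-star limit gives (5.1) for $s_2<1$.

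On $]1,\infty[$ the function $\Theta$ is nonincreasing. By the continuity of $y$ and Fatou's lemma, its values there do not exceed $\liminf_{s\uparrow1}\Theta(s)$. This proves (5.1).

Now put $\Theta_0(s)=\operatorname{ess\,inf}_{]0,s[}\Theta$. This function is nonincreasing with values in $[0,T]$, and $0\le\Theta-\Theta_0\le C$ almost everywhere. Fix $S$ such that $j'\ge0$ on $]S,\infty[$. For $0<\tau<T$, the set $\{s<S:\Theta_0(s)>\tau\}$ is an interval with endpoints $0$ and some $s_\tau\ge0$. Therefore

$$\int_0^\infty j'\Theta\,ds\ge\int_0^Sj'\Theta_0\,ds-C=\int_0^T\big(j(s_\tau)-j(0)\big)\,d\tau-C\ge T\big(j^*-j(0)\big)-C.$$

The same holds on every shorter horizon. Lemma 1, and Lemma 2 with $b=j^*$, complete the proof. ∎

**Example 2.** Take the data of Example 1 with $By=\partial y/\partial\nu$. For $s<1$ we have $j'(s)=|\Gamma|\,s(\lambda-cs/2+s^3/8)$. The point $s=0$ is always a strict local minimum, and for $c>2\lambda+\frac14$ it is not the only one. Theorem 2 nevertheless applies for all $c$ and $\lambda$.

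**6. The turnpike property.** Call a minimum point $s^*$ of $j$ *nondegenerate* if, for some $c>0$,

$$j'(s)(s-s^*)\ge c\,(s-s^*)^2\tag{6.1}$$

for almost every $s\ge0$ near $s^*$. Write $(Y^*,U^*)=(Y_{s^*},U_{s^*})$.

**Corollary 1.** *Let $g$ be strongly convex, and let $j$ have a unique minimum point $s^*$, which is nondegenerate. Assume either the hypotheses of Theorem 1 with $\alpha_1>0$ and $j$ unimodal, or the hypotheses of Theorem 2. Then every admitted control with $J_T(u)\le V_T+1$ satisfies*

$$\int_0^T\Big(\|y(t)-Y^*\|^2+\|u(t)-U^*\|_{L^2(\Gamma)}^2\Big)\,dt\le C.\tag{6.2}$$

*Proof.* By Lemma 3, $J_T(u)\le Tj^*+C$. In each case we apply the lower bound to a slightly smaller cost.

In the first case $s\mapsto U_s$ is Lipschitz, strictly increasing and unbounded, and (6.1) also holds for all large $s$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ near $U^*$ and near $+\infty$, such that (6.1) holds almost everywhere on $\{s:\chi(U_s)\ne0\}$. Put

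$$\varphi(u)=\int_{U^*}^u\chi(v)(v-U^*)\,dv.$$

Then $\varphi''$ is bounded, and $\varphi(u)\ge c'(u-U^*)^2$ on $[0,\infty[$ for some $c'>0$. For small $\varepsilon>0$ the integrand $g-\varepsilon\varphi$ is strongly convex. By (6.1), its steady cost curve $j(s)-\varepsilon|\Gamma|\varphi(U_s)$ is unimodal with minimum $j^*$. Theorem 1 gives

$$J_T(u)-\varepsilon\int_\Sigma\varphi(u)\,d\sigma\,dt\ge Tj^*-C.$$

This bounds the second term of (6.2). The first term is then bounded by (b), because the heat equation is exponentially stable when $\alpha_1>0$.

In the second case, subtract from $\ell$ the integrand of (6.2) multiplied by a small $\varepsilon>0$. Up to a positive factor and an additive constant, the new cost again has the form (0.2), with a radial target and a strongly convex integrand. Along the steady curve the subtracted term is at most $C\varepsilon(s-s^*)^2$. On the other hand, $j(s)-j^*\ge c'(s-s^*)^2$ for all $s\ge0$, by uniqueness, (6.1) and the growth of $j$. So the minimum of the new steady curve is still $j^*$, and Theorem 2 gives (6.2). ∎

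**7. Pulsed controls.** In this section $g\ge0$ and $g(0)=0$. The targets will have the form

$$y_d=-\Lambda\,\Delta(\kappa/m),\qquad\kappa\in C_c^\infty(\Omega),\quad\Lambda>0,$$

so they change sign. For such a target, the state equation gives

$$\ell(y,u)=\ell(0,0)+\frac12\|y\|^2+\int_\Gamma g(u)\,d\sigma+\Lambda\int_\Omega\kappa H(y)\,dx+\Lambda\frac d{dt}\int_\Omega\frac{\kappa y}m\,dx.\tag{7.1}$$

We take $y_0=0$. Any other initial state can first be brought to $0$, as in Lemma 3.

**Theorem 3.** *Let $\Omega\subset R^N$ be any bounded smooth domain, let $B$ be any boundary operator as in (0.1), and let $0<\delta<1$. There exist a smooth $m>0$, a target $y_d\in C_c^\infty(\Omega)$, a number $\Lambda>0$ and a bounded time-periodic control $u$ such that*

$$\ell(Y,U)\ge\ell(0,0)\quad\text{for every steady pair},\qquad\limsup_{T\to\infty}\frac{J_T(u)}T\le\ell(0,0)-(1-\delta)\Lambda.$$

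*If $\Omega$ is the unit ball, then $m$ and $y_d$ can be taken radial, with $\int_0^\infty(j')^-ds\le\Lambda$.*

Thus the integral in the definition of $j_-$ cannot be multiplied by any fixed factor less than one in Theorem 1.

*Proof.* Fix $x_0\in\Omega$, taking the centre if $\Omega$ is the ball. Let $D_k$ be the ball of radius $kd$ about $x_0$, with $d$ so small that $\overline{D_8}\subset\Omega$. The following smooth functions depend only on $|x-x_0|$.

- $m_0$ takes values in $[0,1]$, vanishes on $D_1$ and equals $1$ outside $D_2$. We put $m=\varepsilon+(1-\varepsilon)m_0$, with $0<\varepsilon<1$ to be chosen.
- $\kappa_-\ge0$ is supported in $D_{1/2}$ and has integral $1$.
- $\kappa_+\ge0$ is supported in $D_7\setminus\overline{D_3}$ and equals a constant $K$ on $D_6\setminus D_4$.

Set $\kappa=\kappa_+-\kappa_-$.

*Steady pairs.* Suppose $Y$ is positive somewhere in $D_1$. Being subharmonic, it is positive at some $x_1\in\partial D_5$. On the ball $|x-x_1|<d$ it solves $\Delta Y=H(Y)$, so we may use the nondegeneracy and quadratic growth estimates of [5]. The first gives a point $x_2$ with $|x_2-x_1|\le d/2$ and $Y(x_2)\ge d^2/8N$. The second gives $Y(x_2)\le C_Nh^2$ whenever $Y$ has a zero at distance $h\le d/8$ from $x_2$. Hence $\{Y>0\}$ has measure at least $c_Nd^N$ in $D_6\setminus D_4$.

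Choose $K=1/(c_Nd^N)$. Then $\int\kappa H(Y)\,dx\ge0$ for every steady pair, and (7.1) gives $\ell(Y,U)\ge\ell(0,0)$.

*The pulse.* Let $u$ have period $P$, with $u=R$ for $0<t<1$ and $u=0$ for $1<t<P$. We study one period, assuming $y(0)\le1$. The constants $R,M,t_1,t_2$ below do not depend on $\varepsilon$ or $P$, and we take $P>t_2$.

Let $w$ solve the heat equation with $Bw=1$ and $w(0)=0$. By (c), $Rw-t\le y\le1+Rw$ for $t\le1$. Fix $R$ so that $y(1)\ge1$ on $D_1$. Then $y\le M$ throughout the period, for some constant $M$.

Let $\gamma>0$ be the mean of $m_0$. Let $\zeta\ge0$ solve $-\Delta\zeta=\gamma-m_0$ with $\partial\zeta/\partial\nu=0$. Choose $0<b\le1$ such that

$$b\max\zeta\le e:=\min(1,d^2/4N).$$

The function $W=M-b\gamma(t-1)+b\zeta$ is nonnegative up to the time $t_1=1+M/(b\gamma)$, and $W_t-\Delta W=-bm_0\ge-m$. By (c), $y(t_1)\le e$, and then $y\le e$ on $[t_1,P]$. In particular $y(P)\le1$, so our estimates hold in every period.

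For $x_1\in\operatorname{supp}\kappa_+$, compare $y$ on $\{|x-x_1|<d\}\times[t_1,P]$, where $m=1$, with

$$\frac{|x-x_1|^2}{4N}+\frac12(t_1+2e-t)^+.$$

This shows that $y=0$ on $\operatorname{supp}\kappa_+$ for $t_2:=t_1+2\le t\le P$.

On the other hand, let $(\mu,\phi)$ be the first Dirichlet eigenpair of $D_1$, with $\max\phi=1$. By (c),

$$y\ge\exp(-\mu(t-1))\,\phi-\varepsilon\,\frac{d^2-|x-x_0|^2}{2N}\qquad\text{on }D_1\times[1,P].$$

Given $P$, we choose $\varepsilon$ so small that $y>0$ on $D_{1/2}\times[1,P]$.

The last term of (7.1) has a bounded time integral. Therefore

$$\limsup_{T\to\infty}\frac{J_T(u)}T\le\ell(0,0)+\frac12M^2|\Omega|+|\Gamma|g(R)-\Lambda\Big(1-\frac{1+t_2\int\kappa_+}{P}\Big).$$

Choose first $P$ large, then $\varepsilon$ small, then $\Lambda$ large.

Finally, in the ball, (7.1) expresses $j(s)$ as a nondecreasing function minus $\Lambda\int\kappa_-H(Y_s)\,dx$. Its total decrease is therefore at most $\Lambda$. ∎

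Theorem 3 uses an interior pocket in which $m$ is small. Under Dirichlet control no pocket is needed, in contrast with Theorem 2.

**Theorem 4.** *Let $\Omega=\,]0,1[$ be the one-dimensional plate, with $m\equiv1$ and $By=y$. There exist $y_d\in C_c^\infty(\Omega)$ and a bounded time-periodic control $u$ such that*

$$\limsup_{T\to\infty}\frac{J_T(u)}T<\ell(0,0)\le\ell(Y,U)\qquad\text{for every steady pair}.$$

*Proof.* We use the depth $x=1-r$ as variable. The equation is invariant under the scaling $y\mapsto a^2y(x/a,t/a^2)$, so we may work on an interval $]0,L[$ of any convenient length.

Let $v$ be the response to a single pulse: $u=K$ for $0<t<1$ and $u=0$ afterwards. Take $L>\sqrt{2K}$. By (c),

$$v\le\tfrac12\big((\sqrt{2K}-x)^+\big)^2,\qquad v=0\ \text{ for }t\ge K+1.$$

Extended by zero, $v$ solves the problem on the half-line. Let $\theta(x)$ be the measure of $\{t:v(x,t)>0\}$. We claim that, for $K$ large,

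$$\theta(2x)>\theta(x)\qquad\text{for all small }x>0.\tag{7.2}$$

Put $F(x,t)=\operatorname{erfc}(x/2\sqrt t)$ for $t>0$, and $F=0$ otherwise. Comparison with the linear problem gives

$$v(x,t)\ge K\big(F(x,t)-F(x,t-1)\big)-\int_0^t\big(1-F(x,\tau)\big)\,d\tau.$$

Let $0<x\le1$. For $x^2\le t\le1$, the difference is at least $\operatorname{erfc}(1/2)$ and the integral is at most $1$. For $1\le t\le2$, the difference is at least $cx$ with an absolute constant $c>0$, and the integral is at most $2x$. We can therefore fix $K\ge1$ such that

$$v(x,t)>0\qquad\text{for }0<x\le1,\quad x^2\le t\le2.\tag{7.3}$$

For $t>1$ the boundary value is zero, so $v_t\in L^2(R_+\times\,]\frac54,\frac74[)$. Hence, for small $h>0$, the function $|v(\cdot,t+h)-v(\cdot,t)|$ has $L^2$ norm $O(h)$ at some time in $]\frac54,\frac32[$. From that time on it lies below the corresponding solution of the heat equation with zero Dirichlet data. It follows that

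$$|v_t|\le C_0x\qquad\text{for }t\ge2.\tag{7.4}$$

We have $v_{xx}=H(v)+v_t$, and $v_t=0$ almost everywhere on $\{v=0\}$. So (7.4) gives $v_{xx}\ge\frac12H(v)$ for $t\ge2$ and $x<1/(2C_0)$. In this range $v(\cdot,t)$ is convex, nonnegative and zero at $x=0$, hence nondecreasing. Thus, for small $x$ and $t\ge2$,

$$v(x,t)>0\quad\Longrightarrow\quad v(2x,t)\ge x^2/4.$$

Let $t_x\ge2$ be the supremum of the times at which $v(x,\cdot)>0$. By continuity, $v(2x,t_x)\ge x^2/4$. By (7.4), $v(2x,\cdot)$ then stays positive for a further time $x/(8C_0)$. Combining this with (7.3), we get

$$\theta(2x)-\theta(x)\ge\frac x{8C_0}-4x^2,$$

which proves (7.2).

Take a nonzero $\phi\ge0$ in $C_c^\infty(]0,1/2[)$, supported where (7.2) holds, and put $\kappa(x)=\phi(x)-\frac12\phi(x/2)$. Then

$$\int_0^s\kappa\,dx=\int_{s/2}^s\phi\,dx\ge0\quad\text{for all }s,\qquad\int\kappa\,\theta\,dx=\int\phi(x)\big(\theta(x)-\theta(2x)\big)\,dx<0.$$

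Both properties survive the rescaling to $]0,1[$.

A steady state is convex and has zero slope at the insulated end, so its positivity set has the form $\{x<s\}$. By (7.1), $\ell(Y,U)\ge\ell(0,0)$. Now repeat the pulse with a period longer than its extinction time. By (7.1), the mean cost is $\ell(0,0)+C_1-c_1\Lambda$, where $C_1$ and $c_1>0$ do not depend on $\Lambda$. It remains to take $\Lambda$ large. ∎
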